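\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{CO}{Corollary}[section]
\newtheorem{LE}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{Studentized slopes of regression quantiles under normal covariates:
a Brownian bridge on $[0,1]$ for every continuous error law}
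\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the linear model with $n$ observations and $p$ jointly normal covariates, we
studentize the slopes of the $\alpha$-regression quantile by an undersmoothed
density estimate of its own residuals. The errors need only be independent of
the covariates and free of ties. They may have no density and no moments, and
they may be mutually dependent. For $1\le p\le n/\log^4n$, every studentized
contrast converges to a Brownian bridge, uniformly over the closed interval
$0\le\alpha\le1$ and over the law of the errors. The approximation has an
explicit weighted rate. If $n/p$ exceeds every power of $\log n$, it yields a
Darling--Erd\H{o}s theorem governed by $\log(n/p)$. The finite-dimensional
distributions converge whenever $p=o(n)$.

We also treat a class of independent non-normal covariates with regular
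densities and tails of normal type. There each slope converges uniformly if
$p\ge\log^4n$ and $p^3\log^4n=o(n)$. For $p=1$, the normal law is the only
member of this class for which the limit holds under all continuous error laws.
\end{abstract}

\section{Introduction}

Let the observations follow the model
\begin{equation}\label{model}
Y_i=\beta_0+\bx_i^\top\bbe+e_i,\qquad i=1,\dots,n,
\end{equation}
where the dimension $p$ of $\bbe$ is either fixed or grows with $n$. The
$\alpha$-regression quantile $(\hat\beta_0(\alpha),\widehat\bbe(\alpha))$ of
Koenker and Bassett \cite{KB} minimizes
\begin{equation}\label{RQ}
\sum_{i=1}^n\big\{\alpha(Y_i-b_0-\bx_i^\top\bb)^+
+(1-\alpha)(Y_i-b_0-\bx_i^\top\bb)^-\big\}.
\end{equation}
We take its right-continuous version, extended to $\alpha=0,1$ by one-sided
limits. Minimizing (\ref{RQ}) over $b_0$ leaves Jaeckel's rank dispersion with
the H\'ajek scores $a_n(i,\alpha)=\min\{1,(i-n\alpha)^+\}$. Thus
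$\widehat\bbe(\alpha)$ is also the R-estimator generated by these scores. With
$R_i$ the rank of $e_i$, put
\[
\bS(\alpha)=\sum_{i=1}^n(\bx_i-\bar\bx)\,a_n(R_i,\alpha),\qquad
\bQ_n=\sum_{i=1}^n(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top .
\]

For fixed $p$, the rank process $\bQ_n^{-1/2}\bS$ tends to a vector of Brownian
bridges on the whole of $[0,1]$, whatever the continuous distribution function
$F$ of the errors \cite{HS}. Much less is known about the estimator.
Jure\v{c}kov\'a \cite{J21}, building on \cite{GJ,GJKP}, obtains the same limit
for $f(F^{-1}(\alpha))\bQ_n^{1/2}(\widehat\bbe(\alpha)-\bbe)$ on trimmed
intervals. She assumes a smooth density $f$ with restricted tails, and remarks
that these conditions are not likely to be the weakest. The strong
approximation of Portnoy \cite{P12} also needs smooth densities and a trimmed
interval. So do the process limits in growing dimension of \cite{BCCF,CVC},
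where $p$ stays below $\sqrt n$. The results for $p$ proportional to $n$ in
\cite{BMWX,GCC} concern the coverage of a fitted quantile.

With a nonrandom standardization, conditions of this kind cannot be dropped. If
the density vanishes or is infinite at the quantile, the limit is in general
not normal (Knight \cite{Kn}). At extreme levels it depends on the tail of $F$
(Chernozhukov \cite{Ch}).

We show that under normal covariates a simple random standardization removes
all of these conditions. Let $\rho_k(\alpha)$ be the $k$th smallest absolute
residual of the $\alpha$-regression quantile, and for $\bc\ne\mathbf 0$ let
\begin{equation}\label{T}
\hat f_k(\alpha)=\frac{k}{2n\rho_k(\alpha)},\qquad
T_n(\alpha)=\hat f_k(\alpha)\,
\frac{\bc^\top(\widehat\bbe(\alpha)-\bbe)}{(\bc^\top\bQ_n^{-1}\bc)^{1/2}} .
\end{equation}
If $k=\lceil p^{2/3}n^{1/3}\rceil$ and $1\le p\le n/\log^4n$, then $T_n$
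converges to a Brownian bridge uniformly on $[0,1]$. This holds for all errors
that are independent of the covariates and have no ties, for example for Cauchy
errors, for the Cantor distribution, and for laws with gaps in their support.
The studentized estimator is therefore asymptotically as distribution-free as
the ranks.

The reason is Stein's identity \cite{St}. If $\bx$ is standard normal and
independent of $e$, then for $\bb\neq\mathbf 0$
\[
\E\big\{\bx\,I[e\le m+\bx^\top\bb]\big\}=\bb\,f_{\bb}(m),
\]
where $f_\bb$ is the density of $e-\bx^\top\bb$. The classical proofs linearize
the left side at $\bb=\mathbf 0$, and this requires a density of $e$. The
identity, however, is exact, and $f_\bb$ always exists because the estimation
error smooths the law of $e$. Up to logarithms, $f_\bb$ is nearly constant
across the $\sqrt{np}$ residuals closest to zero, while fitting disturbs about
$p$ of them. So $k$ must lie between these two numbers. The usual choice
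$k\asymp n^{2/3}$ of \cite{HaSh} is too large (Theorem \ref{T4}).

That normal covariates determine the direction of a regression estimate is an
idea of Brillinger \cite{Br} and of Li and Duan \cite{LD}. Bellec, Shen and
Zhang \cite{BSZ} use Stein's formula to studentize single coefficients of
M-estimators with a differentiable loss. Here the loss is not differentiable,
and both the direction and the length are controlled at all levels at once.

Our assumptions on the design are stronger than those of \cite{J21}, and unlike
\cite{BCCF,CVC} we do not let the errors depend on the covariates. Theorem
\ref{T4} shows that some restriction on the design is unavoidable. Theorem
\ref{T3} shows that normality can be relaxed when $p$ grows.

\section{Studentized process of slopes and its asymptotics}

We impose one condition on the errors and one of two conditions on the
covariates. All distributions, as well as the vector $\bc$, may change with $n$.
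\begin{description}
\item[(F)] The vector $(e_1,\dots,e_n)$ is independent of
$(\bx_1,\dots,\bx_n)$, and its components are almost surely distinct.
\item[(X1)] The $\bx_i$ are i.i.d.\ $\mathcal N_p(\boldsymbol\mu,\bSig)$ with
$\bSig$ positive definite.
\item[(X2)] $x_{ij}=\mu_j+s_j\xi_{ij}$, where $s_j>0$, the $\xi_{ij}$ are
independent, and $\xi_{ij}$ has a positive density $g_j$ with mean $0$ and
variance $1$. For a fixed $K\ge1$, the function $\log g_j(z)+Kz^2/2$ is convex
and
\[
\frac1K\le\tau_j(z):=\frac1{g_j(z)}\int_z^\infty y\,g_j(y)\,dy\le K,
\qquad z\in\R .
\]
\end{description}
Condition (X2) admits skewed and multimodal laws, such as that of any bounded
variable plus independent normal noise. The Stein kernel $\tau_j$ is
identically $1$ exactly when $g_j$ is normal.

Denote
\[
\kappa=p/n,\qquad \Lambda=1+\log(n/p),\qquad L=1+\log n .
\]
The letter $C$ stands for constants that are absolute under (X1) and depend
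only on $K$ under (X2). We assume throughout that $n/p$ exceeds a sufficiently
large constant of this kind. No constant depends on the errors, so the limits
in Theorems \ref{T2}, \ref{T3} and Corollary \ref{C1} are uniform over all laws
satisfying (F).

The first result is a finite-sample representation of the slopes by H\'ajek's
scores.

\begin{THE}\label{T1}
Assume (F) and (X1). With probability at least $1-C/n$,
\begin{equation}\label{rep}
\Big\|n\hat f_k(\alpha)\bSig^{1/2}(\widehat\bbe(\alpha)-\bbe)
-\bSig^{-1/2}\bS(\alpha)\Big\|
\le C\sqrt\Lambda\Big(\sqrt{p/k}\,\|\bSig^{-1/2}\bS(\alpha)\|+k\Big)
\end{equation}
for all $\alpha\in[0,1]$ and all integers $k$ with $p\Lambda^2\le k\le n$.
\end{THE}

From now on we choose a number $\lambda=\lambda_n\in[\kappa\Lambda^6,1]$ and use
in (\ref{T})
\begin{equation}\label{k}
k=k(\alpha)=\big\lceil p^{2/3}(n\,q(\alpha))^{1/3}\big\rceil,\qquad
q(\alpha)=\max\{\alpha(1-\alpha),\lambda\}.
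\end{equation}
The value $\lambda=1$ gives the constant $k$ of the Introduction. Smaller
values give better accuracy at extreme levels.

\begin{THE}\label{T2}
Assume (F) and (X1). On an extension of the probability space there are
Brownian bridges $B_n$ with the following properties.
\begin{description}
\item[(a)] With probability at least $1-C/n$,
\begin{equation}\label{weighted}
|T_n(\alpha)-B_n(\alpha)|\le C\sqrt{\Lambda L}\;\kappa^{1/6}q(\alpha)^{1/3}
\qquad\text{for all }\alpha\in[0,1].
\end{equation}
\item[(b)] If $p=o(n)$, then $T_n-B_n\to0$ in probability, at each $\alpha$ and
in $L_2[0,1]$.
\end{description}
Contrasts that are orthogonal with respect to $\bSig^{-1}$ have independent
bridges.
\end{THE}

\begin{CO}\label{C1}
Assume (F) and (X1).
\begin{description}
\item[(a)] If $1\le p\le n/\log^4n$, then
$\sup_{0\le\alpha\le1}|T_n(\alpha)-B_n(\alpha)|\to0$ in probability.
\item[(b)] If $\log(n/p)/\log\log n\to\infty$ and $\lambda=\kappa L^7$, then
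for every real $x$
\[
\PP\Big\{\sqrt{2\log\Lambda}\sup_{0\le\alpha\le1}
\frac{|T_n(\alpha)|}{\sqrt{q(\alpha)}}
\le2\log\Lambda+\tfrac12\log\log\Lambda-\tfrac12\log\pi+x\Big\}
\to\exp(-2e^{-x}).
\]
\end{description}
\end{CO}
By (a), the band
$\bc^\top\widehat\bbe(\alpha)\pm z(\bc^\top\bQ_n^{-1}\bc)^{1/2}/\hat f_k(\alpha)$,
with $z$ a quantile of Kolmogorov's distribution, has asymptotically exact
simultaneous coverage over $[0,1]$. It requires no knowledge of
$\boldsymbol\mu$, $\bSig$ or the law of the errors.

A growing number of independent covariates can take the place of normality.

\begin{THE}\label{T3}
Assume (F), (X2) and $p\ge\log^4n$, and let $\bc$ be a coordinate vector.
\begin{description}
\item[(a)] If $p^3\log^4n=o(n)$ and $\lambda=\kappa\Lambda^6$, then $T_n$
converges weakly to a Brownian bridge in the uniform norm on $[0,1]$.
\item[(b)] If $p=o(n)$ and $g_1=\dots=g_p$, then $T_n$ converges to a Brownian
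bridge in finite-dimensional distributions and weakly in $L_2[0,1]$.
\end{description}
\end{THE}

With a single covariate, neither normality nor undersmoothing can be omitted.

\begin{THE}\label{T4}
Let $p=1$, and let the errors be i.i.d.\ and independent of the covariate.
\begin{description}
\item[(a)] Let the covariate have a fixed non-normal law satisfying (X2). Then
there is an absolutely continuous $F$ under which $T_n(1/2)$ does not converge
in law to $\mathcal N(0,1/4)$.
\item[(b)] Let the covariate be normal, and replace (\ref{k}) by any $k=o(n)$
with $k/\sqrt n\to\infty$. Then there is an absolutely continuous $F$ under
which $|T_n(1/2)|\to\infty$ in probability.
\end{description}
\end{THE}

All these statements are proved in Section 3. We do not claim that the exponent
$1/6$, the powers of the logarithms, or the range of $p$ in Theorem
\ref{T3}(a) are optimal.

\section{Proofs}

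\subsection*{Preliminaries}

By equivariance we take $\beta_0=0$, $\bbe=\mathbf 0$, and covariates with mean
zero and identity covariance. Then (X1) is the case $K=1$, $\tau_j\equiv1$ of
(X2). By conditioning, we may regard the errors as distinct constants. For the
sake of Theorem \ref{T4}, Lemmas \ref{L1}--\ref{L3} are proved under (F) and
(X2) for mutually independent errors, which includes constant ones.

The equation $(\tau_jg_j)'=-zg_j$ gives $\E\tau_j(x_{1j})=1$ and
$g_j(z)\le K\exp(-z^2/2K)$. Hence the covariates are uniformly sub-Gaussian.
Let $\bX$ be the matrix with rows $\bx_i^\top$, and put $d=p\Lambda$. Note that
$d\ge\max(p,L)$.

Write $(m,\bb)$ for the regression quantile and $r_i=e_i-m-\bx_i^\top\bb$ for
its residuals. Almost surely, any $p+1$ observations determine one hyperplane,
called a basic solution, and it contains no other observation. Its slope is
nonzero because the errors are distinct. Two different basic solutions almost
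surely have different sums of residuals, since $\bar\bx$ has a density given
the rows that determine them. As (\ref{RQ}) equals
$\alpha\sum r_i+\sum r_i^-$, its minimizer is unique except at finitely many
$\alpha$, and our version is always basic. By linear programming duality, for
each $\alpha\in[0,1]$ there are regression rank scores $a_i\in[0,1]$ with
\begin{equation}\label{dual}
a_i=I[r_i>0]\ \text{ if }r_i\ne0,\qquad
\sum_ia_i=n(1-\alpha),\qquad\sum_i(\bx_i-\bar\bx)a_i=\mathbf 0 .
\end{equation}

For $A\subset\R^{p+1}$ let $M(A)=\#\{i:(e_i,\bx_i)\in A\}$.

\begin{LE}\label{L1}
With probability at least $1-C/n$, the following hold.
\begin{description}
\item[(i)] $|\sqrt{M(A)}-\sqrt{\E M(A)}|\le C\sqrt d$ for every intersection
$A$ of at most three open or closed half-spaces.
\item[(ii)] For every nonempty set $I$ of rows, the operator norm satisfies
$\|\bX_I\|^2\le C(d+|I|+|I|\log(n/|I|))$.
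\item[(iii)] $\|\sum_{i\in I}\bx_i\|^2\le Cd|I|$ whenever the ranks $R_i$,
$i\in I$, are consecutive.
\item[(iv)] $\|\bQ_n/n-\mathbf I_p\|\le C\sqrt{d/n}$.
\item[(v)] If $n\alpha$ is an integer and $s_\alpha^2=n\alpha(1-\alpha)$, then
$\|\bS(\alpha)\|_\infty$ and $\big|\|\bS(\alpha)\|-s_\alpha\sqrt p\,\big|$ are
at most $Cs_\alpha\sqrt L$.
\end{description}
\end{LE}
\textbf{Proof.} Statements (ii)--(v) follow by union bounds from the standard
inequalities for sub-Gaussian vectors and matrices
\cite[Theorems 3.1.1, 4.4.5, 4.6.1]{Ve}, applied given the errors. In (v) the
coordinates of $\bS(\alpha)$ are then independent with variance $s_\alpha^2$.

Statement (i) is the relative Vapnik--Chervonenkis inequality. We recall its
proof, since our points need not be identically distributed. Let $M'$ be the
count for an independent copy of the sample. By Sauer's lemma, the sets $A$ cut
at most $\exp(Cd)$ subsets out of the $2n$ points. Swap each point with its
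copy at random. By Hoeffding's inequality and
$|\sqrt M-\sqrt{M'}|\le|M-M'|/\sqrt{M+M'}$,
\[
\PP\big\{\sup\nolimits_A|\sqrt{M(A)}-\sqrt{M'(A)}|>t\big\}\le2\exp(Cd-t^2/2).
\]
For each $A$ we have $\E(\sqrt{M'}-\sqrt{\E M})^2\le1$, so
$|\sqrt{M'}-\sqrt{\E M}|\le2$ with probability at least $3/4$. Hence the
supremum in (i) exceeds $t+2$ with probability at most $3\exp(Cd-t^2/2)$. \eop

Since $\bS$ is linear between the points $i/n$ and $s_\alpha$ is concave, (v)
gives for all $\alpha$
\begin{equation}\label{Sbound}
\|\bS(\alpha)\|\le Cs_\alpha\sqrt{p+L},\qquad
\|\bS(\alpha)\|_\infty\le Cs_\alpha\sqrt L .
\end{equation}

For nonrandom $m$ and $\bb\ne\mathbf 0$, put $\sigma=\|\bb\|$, $\bv=\bb/\sigma$
and $t_i=(e_i-m)/\sigma$. Let $g$ be the density of $\bx_1$. Let $g_\bv(t)$ be
its integral over the hyperplane $\{\bx^\top\bv=t\}$, which is the density of
$\bx_1^\top\bv$. Define
\[
D(s)=\sum_i\E g_\bv(t_i+s),\qquad D=D(0),\qquad
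\bPsi=\sum_i\E\big\{\bx_iI[\bx_i^\top\bv\ge t_i]\big\},
\]
\[
A_+=\{(e,\bx):m<e\le m+\bx^\top\bb\},\qquad
A_-=\{(e,\bx):m+\bx^\top\bb<e\le m\}.
\]
These are deterministic functions of $(m,\bb)$. Later we evaluate them at the
regression quantile.

\begin{LE}\label{L2}
For all $m$ and $\bb\ne\mathbf 0$:
\begin{description}
\item[(i)] The function $s\mapsto\log(D(s)+p)$ is Lipschitz with constant
$C\sqrt\Lambda$.
\item[(ii)] $\Psi_j=\theta_jv_jD$ with $1/K\le\theta_j\le K$. In particular,
$\bPsi=D\bv$ under (X1). If $D\ge p$, then $|\theta_j-1|\le C\sqrt\Lambda|v_j|$.
\item[(iii)] $\E M(A_+)+\E M(A_-)\le CD$.
\end{description}
\end{LE}
\textbf{Proof.} (i) The function $g(\bx)\exp(K\|\bx\|^2/2)$ is log-convex, and
mixtures of log-convex functions are log-convex. Therefore
$g_\bv(t)\exp(Kt^2/2)$ and $D(s)\exp(Ks^2/2)$ are log-convex. At a point of
differentiability, with $\ell=D'(s)/D(s)$, this gives
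$D(s+x)\ge D(s)\exp(\ell x-Kx^2/2)$. Integrating over $x$,
\[
n\ge D(s)\sqrt{2\pi/K}\,\exp(\ell^2/2K).
\]
Thus $|D'(s)|\le D(s)\{2K\log(n\sqrt K/D(s))\}^{1/2}\le C\sqrt\Lambda\,(D(s)+p)$.

(ii) Integrating first over the $j$th coordinate, we obtain
\begin{equation}\label{stein}
\E\big\{x_{1j}I[\bx_1^\top\bv\ge t]\big\}
=v_j\int_{\{\bx^\top\bv=t\}}\tau_j(x_j)g(\bx).
\end{equation}
This proves the first claim. For the last one we may assume
$\sqrt\Lambda|v_j|\le1$, and so $|v_j|\le1/2$. Define $D_j(s)$ like $D(s)$, but
with the density of $\sum_{l\ne j}v_lx_{1l}$ in place of $g_\bv$. It satisfies
(i) by the same proof. With $\xi=x_{1j}$ we have $D=\E D_j(-v_j\xi)$, whence
$D_j(0)+p\le C(D+p)$. Since $\E\tau_j(\xi)=1$,
\begin{align*}
|\theta_j-1|D&=\big|\E\{(\tau_j(\xi)-1)(D_j(-v_j\xi)-D_j(0))\}\big|\\
&\le K(D_j(0)+p)\,\E\{\exp(C\sqrt\Lambda|v_j\xi|)-1\}
\le C\sqrt\Lambda|v_j|(D+p).
\end{align*}

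(iii) Let $U=\bx_1^\top\bv$. Since $\E U=0$, $\E U^2=1$ and $\E U^4\le C$, we
have $\E(U\mid U\ge t)\ge\E U^+\ge1/C$ for $t\ge0$. By (\ref{stein}),
\[
\PP(U\ge t)\le C\,\E\{UI[U\ge t]\}\le Cg_\bv(t).
\]
Likewise $\PP(U<t)\le Cg_\bv(t)$ for $t\le0$. Put $t=t_i$, take expectations and
sum over $i$. \eop

\subsection*{Proof of Theorem \ref{T1}}

Now let $(m,\bb)$ be the $\alpha$-regression quantile. Put
$\widehat D=n\hat f_k(\alpha)\sigma$, so that
$n\hat f_k(\alpha)\bb=\widehat D\bv$.

\begin{LE}\label{L3}
On the event of Lemma \ref{L1}, for all $\alpha\in[0,1]$ and
$\Lambda d\le k\le n$,
\begin{align}
\|\bPsi-\bS\|&\le C\sqrt\Lambda\,(\sqrt{dD}+d),\label{main1}\\
|\widehat D-D|&\le C\big(\sqrt{d/k}\,D+k\sqrt\Lambda\big).\label{main2}
\end{align}
Moreover, the ratio of $D+\Lambda d$ to $\|\bS\|+\Lambda d$ lies between $1/C$
and $C$.
\end{LE}
\textbf{Proof.} Let $a_i^0=a_n(R_i,\alpha)$, $I_i^0=I[e_i>m]$ and
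$I_i=I[r_i>0]$. Since $\sum a_i^0=\sum a_i$, (\ref{dual}) gives
\begin{equation}\label{three}
\bS=\sum_i\bx_i(a_i^0-I_i^0)+\sum_i\bx_i(I_i^0-I_i)+\sum_i\bx_i(I_i-a_i).
\end{equation}
The third sum has at most $p+1$ terms, so its norm is at most $Cd$ by Lemma
\ref{L1}(ii).

In the first sum, the nonzero coefficients have a common sign and belong to
consecutive ranks. All but at most one of them have modulus $1$. By Lemmas
\ref{L1}(i) and \ref{L2}(iii),
\[
\sum_i|a_i^0-I_i^0|=\Big|\sum_i(a_i-I_i^0)\Big|
\le M(A_+)+M(A_-)+p+1\le C(D+d).
\]
By Lemma \ref{L1}(iii), the first sum has norm at most $C(\sqrt{dD}+d)$.

In the second sum, $I_i^0-I_i$ is the indicator of $A_+$ minus that of $A_-$.
For nonrandom $(m,\bb)$ the sum has expectation $\bPsi$. Take a unit vector
$\bw$ and write
\[
\bw^\top\bx=\int_0^\infty\big(I[\bw^\top\bx>s]-I[\bw^\top\bx<-s]\big)\,ds .
\]
By Lemmas \ref{L1}(i) and \ref{L2}(iii), the count of each of the four sets
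$A_\pm\cap\{\pm\bw^\top\bx>s\}$ is within $C(\sqrt{dD}+d)$ of its expectation.
Hence the range $s\le s_0=C_1\sqrt\Lambda$ contributes at most the right side of
(\ref{main1}). The remaining range contributes at most
\[
\sum_i(|\bw^\top\bx_i|-s_0)^++n\,\E(|\bw^\top\bx_1|-s_0)^+ .
\]
For large $C_1$ the second term is at most $p$. The first is at most
$\max_I\{\sqrt{|I|}\,\|\bX_I\|-s_0|I|\}$. By Lemma \ref{L1}(ii), the expression
in braces is negative if $|I|\ge p$, and at most $Cd$ otherwise. Taking the
supremum over $\bw$ proves (\ref{main1}). The last assertion of the lemma
follows, because $D/K\le\|\bPsi\|\le KD$.

For (\ref{main2}) put $\eta=\rho_k(\alpha)/\sigma$, so that
$\widehat D=k/(2\eta)$. The closed slab $|e-m-\bx^\top\bb|\le\rho_k(\alpha)$
contains at least $k$ points, and the open slab contains fewer than $k$. As
$d/k\le1/\Lambda$ is small, Lemma \ref{L1}(i) gives
\begin{equation}\label{slab}
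\int_{-\eta}^{\eta}D(s)\,ds=k\big(1+O(\sqrt{d/k})\big)\in[k/2,2k].
\end{equation}
Suppose that $\eta\le\Lambda^{-1/2}$. By Lemma \ref{L2}(i),
$|D(s)-D|\le C\eta\sqrt\Lambda(D(s)+p)$ for $|s|\le\eta$. So the mean of $D(s)$
over $[-\eta,\eta]$ is within $Ck\sqrt\Lambda$ of $D$. By (\ref{slab}) this mean
equals $\widehat D(1+O(\sqrt{d/k}))$, and (\ref{main2}) follows.

Suppose that $\eta>\Lambda^{-1/2}$. Then $\widehat D\le k\sqrt\Lambda$. Also
$D+p\le C(D(s)+p)$ for $|s|\le\Lambda^{-1/2}$. Integrating over this interval
and using (\ref{slab}), we get $D\le Ck\sqrt\Lambda$. Again (\ref{main2})
holds. \eop

Denote the remainder by
\begin{equation}\label{Z}
\bZ(\alpha)=\widehat D\bv-\bS=(\widehat D-D)\bv+(D\bv-\bPsi)+(\bPsi-\bS).
\end{equation}
Under (X1) the middle term vanishes. Since $k\ge\Lambda d$,
\[
\sqrt{\Lambda dD}\le\sqrt{d/k}\,D+\Lambda\sqrt{dk}
\le\sqrt{d/k}\,D+k\sqrt\Lambda .
\]
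Lemma \ref{L3} now gives $\|\bZ\|\le C(\sqrt{d/k}\,\|\bS\|+k\sqrt\Lambda)$,
which is (\ref{rep}). \eop

\subsection*{Proof of Theorem \ref{T2}}

By rotation invariance, a single contrast of $\bZ(\alpha)$ is typically smaller
than $\|\bZ(\alpha)\|$ by a factor $\sqrt p$. To use this for all $\alpha$ at
once, we bound the number $J$ of distinct values of the regression quantile.
Portnoy \cite{P91} did so for fixed $p$ and regular errors. We need only a crude
bound, but it must be uniform in $p$ and in the errors. The last step below
adapts the argument behind McMullen's angle-sum relation for cones \cite{Mc}.

\begin{LE}\label{L4}
Under (X1), for any distinct constants $e_1,\dots,e_n$, we have
$\PP(J>n^C)\le C/n$.
\end{LE}
\textbf{Proof.} For $p=1$ we have $J\le n^2$, so let $p\ge2$. It suffices to
show that $\E\{J\,I[\|\bX\|\le n]\}\le n^C$.

\emph{Step 1: reduction to a cone.} A value without negative residuals
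minimizes $\sum r_i$ subject to $r_i\ge0$, so there is at most one such value.
Likewise there is at most one without positive residuals. Consider any other
value, and let $H$, $N_+$, $N_-$ be the index sets of its zero, positive and
negative residuals. The equations (\ref{dual}) determine $a_i$, $i\in H$, as
affine functions of $\alpha$. At an endpoint of the interval on which the value
is optimal, some $a_{i_0}$ with $i_0\in H$ equals $0$ or $1$. At that endpoint,
$\bu=(a_i-1+\alpha)_{i\le n}$ satisfies $\bX^\top\bu=\mathbf 0$.

The vector $\bu$ is a nonzero element of the cone $\mathcal K$ of vectors such
that, for some $u_-\le u_+$,
\[
\sum_iu_i=0,\qquad u_i=u_\pm\ \text{ on }N_\pm,\qquad
u_-\le u_i\le u_+\ \text{ on }H,
\]
and $u_{i_0}$ equals a specified one of $u_+,u_-$. The linear span
$\mathcal E_0$ of $\mathcal K$ has dimension $p+1$.

\emph{Step 2: one set $H$.} We use a standard fact, the linear
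Blaschke--Petkantschin formula for normal matrices. The kernel of a standard
normal $(p-1)\times p$ matrix is a uniformly distributed line. Given this line,
the restriction of the matrix to its orthogonal complement has density
$|\det|/\omega$ with respect to the law of a standard normal square matrix
$\mathbf G$ of order $p-1$. Here $\omega=\E|\det\mathbf G|$. Since
$|\det\mathbf G|$ is a product of independent variables
$\chi_1,\dots,\chi_{p-1}$, and $\E\chi_l\,\E\chi_{l+1}=l$, we have
$\E(\det\mathbf G)^2\le2p\,\omega^2$.

Fix $H$, $i_0$ and the choice between $u_+$ and $u_-$. Let $\mathcal V$ be the
space of $\by\in\R^n$ whose restriction to $H$ is an affine function of
$(e_i)_{i\in H}$. Its codimension is $p-1$. The slope of the basic solution
through $H$ spans the kernel of $P_{\mathcal V^\perp}\bX$, where $P$ denotes
orthogonal projection. Let $\bv$ be a unit vector in this kernel, with a random
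sign. Put $\by=\bX\bv$, and let $\bX'$ be the restriction of $\bX$ to
$\bv^\perp$, written in an orthonormal basis.

The matrix $P_{\mathcal V}\bX$ is independent of $P_{\mathcal V^\perp}\bX$.
Hence $\by$ is standard normal on $\mathcal V$ and independent of $\bX'$. The
law of $\bX'$ has density $|\det P_{\mathcal V^\perp}\bX'|/\omega$ with respect
to the standard normal law. The vector $\by$ determines $m$ and a signed
$\sigma$ through $e_i=m+\sigma y_i$, $i\in H$. It therefore determines the
residuals and $\mathcal K$. At the cost of a factor $2$ we restrict attention
to $\sigma>0$.

The space $\mathcal E=\mathcal E_0\cap\by^\perp$ has dimension $p$, because
$\by$ is not constant on $H\setminus\{i_0\}$. Step 1 requires that the line
$\mathcal E\cap\ker\bX'^\top$ meet $\mathcal K\setminus\{\mathbf 0\}$. If
$\bX'$ were standard normal, this line would be uniform in $\mathcal E$. Given
the line, $\bX'$ would have standard normal columns orthogonal to it,
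reweighted by a second determinant divided by $\omega$. For such normal
columns, both determinants have second moment at most $\E(\det\mathbf G)^2$. By
the Cauchy--Schwarz inequality, the true law of the line given $\by$ thus has
density at most $2p$ with respect to the uniform law. The conditional
probability in question is therefore at most
\[
4p\,\gamma_{\mathcal E}(\mathcal K)
\le8p\,\gamma_{\mathcal E}(\mathcal K\cap\{\|\bu\|\le n\}),
\]
where $\gamma_{\mathcal E}$ is the standard normal measure on $\mathcal E$.

\emph{Step 3: summation.} Lebesgue measure on $\mathcal E$ is at most
$\|\by\|\,\delta(\by^\top\bu)\,d\bu$, where $d\bu$ is Lebesgue measure on
$\mathcal E_0$ and the Dirac factor is understood through the coarea formula.
On $\by^\top\bu=0$ we have $\|\by\|^2+\|\bu\|^2=\|\by-\bu\|^2$. Also
$\dim\mathcal V+\dim\mathcal E=n+1$. With $\varphi$ the standard normal
density, it remains to bound
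\begin{equation}\label{sum}
\sum\int\!\!\int\prod_{i=1}^n\varphi(y_i-u_i)\,\delta(\by^\top\bu)\,d\bu\,d\by .
\end{equation}
The sum runs over the partitions $(H,N_+,N_-)$, the index $i_0$ and the choice
for $u_{i_0}$. The integral runs over $\bu\in\mathcal K$ and over those
$\by\in\mathcal V$ with $\sigma>0$ that produce the partition, with
$\|\bu\|,\|\by\|\le n$.

Call the following indices special: $i_0$, another index $i_1\in H$, the
indices $i_*,i^*$ of the smallest and the largest error in $H$, and one index
$i_\pm$ from each $N_\pm$. There are at most $n^6$ choices, and we fix one.

Parametrize $\mathcal V$ by $y_{i_*}$, $y_{i^*}$ and the $y_i$ with
$i\notin H$. The other $y_i$ are convex combinations of the first two, so the
Jacobian is at most $n$. Parametrize $\mathcal E_0$ by $u_+$, $u_-$ and the
$u_i$ with $i\in H\setminus\{i_0,i_1\}$. This Jacobian is at most $n^{3/2}$.
Remove the Dirac factor by integrating over $y_{i_+}$ where $|u_+|\ge|u_-|$, and
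over $y_{i_-}$ elsewhere. This produces the factor $1/\max(|u_+|,|u_-|)$. Bound
$\varphi$ by $1$ at the special indices.

Now fix $y_{i_*},y_{i^*},u_+,u_-$. This fixes every $t_i=(e_i-m)/\sigma$. A
non-special index $i$ carries one free variable, and there are three cases:
\[
\begin{array}{lll}
i\in N_+: & y_i<t_i,\ \ u_i=u_+, & y_i-u_i\in(-\infty,\,t_i-u_+);\\
i\in H: & y_i=t_i,\ \ u_-\le u_i\le u_+,\quad & y_i-u_i\in[t_i-u_+,\,t_i-u_-];\\
i\in N_-: & y_i>t_i,\ \ u_i=u_-, & y_i-u_i\in(t_i-u_-,\,\infty).
\end{array}
\]
The three ranges partition $\R$. Drop all other restrictions on the non-special
indices and sum over their assignments to $N_+$, $H$, $N_-$. Each of them then
contributes $\int\varphi=1$. At most seven variables remain, all in $[-n,n]$,
and $1/\max(|u_+|,|u_-|)$ has integral $8n$ over $[-n,n]^2$. So (\ref{sum}) is
at most $n^C$. \eop

We return to the theorem. In our coordinates, with $\bw=\bc/\|\bc\|$,
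\begin{equation}\label{Tdec}
T_n(\alpha)=(n\bw^\top\bQ_n^{-1}\bw)^{-1/2}\;
n^{-1/2}\bw^\top(\bS(\alpha)+\bZ(\alpha)).
\end{equation}
By Lemma \ref{L1}(iv), the first factor is $1+O(\sqrt{\kappa\Lambda})$. Put
\[
\varepsilon=\varepsilon(\alpha)=\sqrt\Lambda\,(\kappa/q(\alpha))^{1/6},
\qquad\text{so that}\quad\sqrt{\kappa\Lambda}\le\varepsilon\le\Lambda^{-1/2}.
\]
The choice (\ref{k}) satisfies $p\Lambda^2\le k\le n$. By Theorem \ref{T1}, with
probability at least $1-C/n$,
\begin{equation}\label{Zbound}
\|\bZ(\alpha)\|\le C\varepsilon\,(\|\bS(\alpha)\|+\sqrt{npq})
\qquad\text{for all }\alpha\in[0,1].
\end{equation}

Given the errors, the values $n^{-1/2}\bw^\top\bS(i/n)$ have exactly the joint
law of a Brownian bridge at the points $i/n$. Complete them to a Brownian bridge
$B_n$ by inserting independent bridges between these points. With probability
at least $1-C/n$,
\begin{equation}\label{interp}
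\sup_\alpha|n^{-1/2}\bw^\top\bS(\alpha)-B_n(\alpha)|\le C\sqrt{L/n}.
\end{equation}
Orthogonal vectors $\bw$ give independent bridges.

(a) For each $\alpha$, both $\bS(\alpha)$ and $\bZ(\alpha)$ lie in the span of
$\bb(\alpha)$, $\bS((i-1)/n)$ and $\bS(i/n)$ for some $i$. There are at most
$nJ$ such subspaces, each of dimension at most three. Rotating the covariates
rotates this family and changes neither $J$ nor the law of the data. So in
estimating the projections of $\bw$ on these subspaces, we may take $\bw$
uniform on the sphere and independent of the data. By Lemma \ref{L4} and a
union bound, with probability at least $1-C/n$ all the projections have norm at
most $C\min(1,\sqrt{L/p})$.

Since $(p+L)\min(1,L/p)\le2L$, the bounds (\ref{Sbound}) and (\ref{Zbound}) give
\[
|\bw^\top\bS(\alpha)|\le C\sqrt{nqL},\qquad
|\bw^\top\bZ(\alpha)|\le C\varepsilon\sqrt{nqL}.
\]
By (\ref{Tdec}) and (\ref{interp}), $|T_n-B_n|\le C\varepsilon\sqrt{qL}$. This is
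(\ref{weighted}).

(b) The event $\Omega$ on which (\ref{Zbound}) holds is invariant under
rotations, and $\E\|\bS(\alpha)\|^2\le npq$. Therefore
\[
n^{-1}\E\{(\bw^\top\bZ(\alpha))^2I_\Omega\}
=(np)^{-1}\E\{\|\bZ(\alpha)\|^2I_\Omega\}
\le C\varepsilon^2q\le C\Lambda\kappa^{1/3}.
\]
The right side does not depend on $\alpha$ and tends to zero when $p=o(n)$. Now
use (\ref{Tdec}) and (\ref{interp}). \eop

\subsection*{Proof of Corollary \ref{C1}}

If $p\le n/\log^4n$, then $\kappa\Lambda^3L^3\to0$, and (a) follows from
(\ref{weighted}).

In (b) we have $\lambda\to0$ and $\log(1/\lambda)\sim\Lambda$. The
Darling--Erd\H{o}s theorem for the Brownian bridge \cite{DE,Ja} says that the
asserted limit holds when the supremum is replaced by
\[
\sup\big\{|B_n(\alpha)|/\sqrt{\alpha(1-\alpha)}:\ \alpha(1-\alpha)\ge\lambda\big\}.
\]
Over the remaining $\alpha$, the supremum of $|B_n|/\sqrt\lambda$ is $O_p(1)$,
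so it does not affect the limit. Finally, (\ref{weighted}) gives
$|T_n-B_n|/\sqrt q\le CL^{-1/6}=o((\log\Lambda)^{-1/2})$. \eop

\subsection*{Proof of Theorem \ref{T3}}

We work on the event of Lemma \ref{L1}. Put $\Delta=\Lambda p^{3/4}(nq)^{1/4}$.
Since $q\ge\kappa\Lambda^6$, we have
$\Lambda d\le\Delta\le\varepsilon\sqrt{npq}$. By (\ref{Sbound}),
$\|\bS\|\le C\sqrt{npq}$, and so Lemma \ref{L3} gives
\begin{equation}\label{nn1}
\|\bPsi-\bS\|\le C\Delta,\qquad|\widehat D-D|\le C\varepsilon\sqrt{npq}.
\end{equation}
We claim that for every $\alpha$
\begin{equation}\label{nn2}
D\bv=\bS+\bZ'+\bZ'',\qquad\text{where }\ \|\bZ'\|\le C\Delta,\quad
\|\bZ''\|_\infty\le C\sqrt{n/L}.
\end{equation}

If $\|\bS\|\le C_1\Lambda d$, then $D\le C\Lambda d$, and the claim holds with
$\bZ''=\mathbf 0$. Otherwise, for $C_1$ large, $D\ge\|\bS\|/C\ge p$. In this
case $s_\alpha\ge\sqrt p\,\Lambda^2$ by (\ref{Sbound}). As $\bS$ changes by at
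most $C\sqrt d$ between adjacent points $i/n$, Lemma \ref{L1}(v) gives
$\|\bS\|\ge s_\alpha\sqrt p/2$.

Consider a coordinate $j$ and use Lemma \ref{L2}(ii). If
$|S_j|\le|\Psi_j-S_j|$, then $|Dv_j-\Psi_j|\le C|\Psi_j|\le C|\Psi_j-S_j|$. If
not, then $|v_j|\le2K|S_j|/D$, and
\[
|Dv_j-\Psi_j|\le C\sqrt\Lambda\,v_j^2D\le C\sqrt\Lambda\,S_j^2/\|\bS\|
\le CL^{3/2}s_\alpha/\sqrt p\le C\sqrt{n/L}.
\]
Together with (\ref{nn1}), this proves (\ref{nn2}).

Let $\bc$ be the $j$th coordinate vector. Given the errors, $n^{-1/2}S_j$ is a
centered partial sum process of i.i.d., uniformly sub-Gaussian variables. By
Donsker's theorem it converges to a Brownian bridge. In view of (\ref{Tdec}),
only $Z_j$ remains to be estimated.

(a) Here $\Delta=o(\sqrt n)$, so $Dv_j=S_j+o(\sqrt n)$ uniformly in $\alpha$. If
$\alpha(1-\alpha)\le\lambda$, then $\varepsilon\sqrt{npq}=\Delta$, and
$|\widehat D-D|=o(\sqrt n)$ by (\ref{nn1}). For the other $\alpha$ we have
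$s_\alpha^2=nq\ge p\Lambda^6$, so Lemmas \ref{L1}(v) and \ref{L3} give
$D\ge\sqrt{npq}/C$. Hence
$|(\widehat D-D)v_j|\le C\Lambda^{-1/2}|Dv_j|$. In both cases
$Z_j=o_p(\sqrt n)$ uniformly.

(b) By (\ref{nn1}) and (\ref{nn2}), the event
$\Omega=\{\sup_\alpha\|\bZ(\alpha)\|\le C\sqrt{np/\Lambda}\}$ has probability
tending to one. Both $\Omega$ and the law of the data are invariant under
permutations of the $p$ covariates. Thus
$\E\{Z_j(\alpha)^2I_\Omega\}\le Cn/\Lambda=o(n)$ uniformly in $\alpha$. \eop

\subsection*{Proof of Theorem \ref{T4}}

We use distributions of the type considered in \cite{Kn}. For positive
$\gamma,h_+,h_-$ let
\[
h(x)=h_+(x^+)^\gamma-h_-(x^-)^\gamma,\qquad
F(x)=\min\{1,(\tfrac12+h(x))^+\}.
\]
Let $\alpha=1/2$ and $\bc=1$. Let $\xi$ be an independent copy of the covariate,
with density $g$ and kernel $\tau$. The population version of the convex
criterion (\ref{RQ}) has its unique minimum at the origin, so
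$(m,b)\to(0,0)$ in probability. Let $F_n$ be the empirical distribution function
of the errors, and put
\[
W_0=\sqrt n\,(\tfrac12-F_n(0)),\qquad W_1=S(1/2)/\sqrt n .
\]
These variables are independent, and each tends in law to $\mathcal N(0,1/4)$.

We apply Lemmas \ref{L1}--\ref{L3} without conditioning on the errors. They give
$D=O_p(\sqrt n)$ and
\[
\Psi=n\,\E\{\xi F(m+b\xi)\}=\sqrt n\,(W_1+o_p(1)),
\]
where the expectation is over $\xi$ only. Next, (\ref{dual}) gives
$M(A_+)-M(A_-)=n(\frac12-F_n(m))+O(1)$. By Lemma \ref{L1}(i), the same
difference equals $n\{\E F(m+b\xi)-F(m)\}+o_p(\sqrt n)$. The asymptotic
equicontinuity of the empirical process then yields
$\sqrt n\{\E F(m+b\xi)-\frac12\}=W_0+o_p(1)$.

The map $G(m,b)=(\E h(m+b\xi),\ \E\{\xi h(m+b\xi)\})$ is continuous, positively
homogeneous of degree $\gamma$, and nonzero away from the origin. Since
$g(z)\le K\exp(-z^2/2K)$, replacing $F$ by $\frac12+h$ changes the two
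expectations above, and also $D/n$, by $o((|m|+|b|)^\gamma)$. Consequently
\begin{equation}\label{G}
\sqrt n\,G(m,b)=(W_0,W_1)+o_p(1).
\end{equation}

(a) The kernel $\tau$ is continuous, has mean $1$, and is not identically $1$.
So $\tau(z_0)<1$ for some $z_0$. For each $\gamma$ choose $h_\pm$ with
$\E h(\xi-z_0)=0$. Define the continuous function
\[
\vartheta(z)=\int(\tau g)(z+x)\,h'(x)\,dx\Big/\int g(z+x)\,h'(x)\,dx .
\]
As $\gamma\downarrow0$, the normalized weight $g(z_0+x)h'(x)$ concentrates at
$x=0$. We can therefore fix $\gamma$ and $\theta$ with
$\vartheta(z_0)<\theta<1$.

The second component of $G$ has the sign of $b$. On the half-circle
$m^2+b^2=1$, $b\ge0$, the first component vanishes only where $-m/b=z_0$. By
(\ref{G}), there is a $\delta>0$ with the following property for each fixed
$x>0$. On the event $\{W_1>x,\ |W_0|<\delta x\}$, outside a set of vanishing
probability, $b>0$ and $-m/b$ is so close to $z_0$ that
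$\Psi/D=\vartheta(-m/b)+o(1)<\theta$. On this event (\ref{main2}) gives
\[
T_n(1/2)=D/\sqrt n+o_p(1)\ge W_1/\theta+o_p(1).
\]
With $W\sim\mathcal N(0,1/4)$, it follows that
\[
\liminf_n\PP(T_n(1/2)>x/\theta)\ge\PP(W>x)\,\PP(|W|<\delta x).
\]
For large $x$ the right side exceeds $\PP(W>x/\theta)$.

(b) Take $h(x)=x|x|$. By (\ref{G}), $|m|+|b|=O_p(n^{-1/4})$. Since
$|\E\{\xi h(m+b\xi)\}|\le C|b|(|m|+|b|)$, (\ref{G}) also shows that
$n^{1/4}|b|$ is bounded away from zero in probability. For $(m,b)$ near the
origin, $\PP(|e_1-m-b\xi|\le\rho)\ge\min(\rho,1)^2/C$. So (\ref{slab}) gives
$\rho_k(1/2)\le C\sqrt{k/n}$ with probability tending to one. Hence
$|T_n(1/2)|\ge\sqrt k\,|b|/C\to\infty$ in probability. \eop

\end{document}
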